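\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title{Weak Quasi-Convexity: Cutting Planes, Near-Stationarity, and Quasi-Polynomial Oracle Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weakly quasi-convex functions of Dey and Reich include both the weakly convex and the quasi-convex functions. Consider a $G$-Lipschitz function on $\R^n$ with modulus $\rho$ and initial gap $\Delta$, and the task of getting within distance $\varepsilon/\rho$ of an $\varepsilon$-stationary point. In each of the two subclasses, cutting planes do this with a number of oracle calls polynomial in $n$, $\log(G/\varepsilon)$ and $\rho\Delta/\varepsilon^2$. We prove that no such method exists for the whole class, and we find the correct exponent. Let $\Lambda=\log_2\log_n(G/\varepsilon)$. If $n,\Lambda\to\infty$, $\Lambda=n^{o(1)}$ and $216\le\rho\Delta/\varepsilon^2\le n^{O(1)}$, then the oracle complexity is $n^{(1+o(1))\Lambda}$. For $G/\varepsilon=2^n$ it equals $n^{(1+o(1))\log_2 n}$. The upper bound is attained by a deterministic method that uses only function values. The lower bound holds for randomized methods with any local oracle, on functions whose only $\varepsilon$-stationary points are global minimizers.
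\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

Dey and Reich \cite{DR} call a function $f$ \emph{$\rho$-weakly quasi-convex} if
\begin{equation}\label{eq:wqc}
f(\lambda y+(1-\lambda)x)\le\max\{f(x),f(y)\}+\frac{\rho}{2}\lambda(1-\lambda)\|y-x\|^2
\end{equation}
for all $x,y$ and all $\lambda\in[0,1]$. The definition is meant to unite weak convexity \cite{Vial} and quasi-convexity without losing the structure that makes them useful in optimization. The paper \cite{DR} develops first- and second-order conditions and leaves the algorithmic study of the class open.

For nonsmooth nonconvex functions, a standard goal is to get near an approximately stationary point. For general Lipschitz functions this takes a number of oracle calls exponential in the dimension \cite{KS}. Weakly convex and quasi-convex functions admit two kinds of efficient methods. Subgradient methods have a cost that is independent of the dimension but polynomial in the Lipschitz constant \cite{DD,Kiwiel}; see \cite{LP} for a matching deterministic lower bound in the weakly convex case. Cutting-plane methods have a cost that is polynomial in the dimension and only \emph{logarithmic} in the Lipschitz constant. Guarantees of the second kind underlie the polynomial-time theory of convex programming \cite{NY,GLS}. Cutting planes were brought to smooth nonconvex problems by Hinder \cite{Hinder}. The work closest to ours is that of Davis, Drusvyatskiy, Lee, Padmanabhan and Ye \cite{DDLPY}, who compute Goldstein stationary points of weakly convex functions at a cost linear in the dimension and logarithmic in the Lipschitz constant.

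The two subclasses admit cutting planes for different reasons. In one, the level sets are convex. In the other, adding a squared norm makes the function convex. A weakly quasi-convex function need have neither property, and $f+\frac\rho2\|\cdot\|^2$ need not even be quasi-convex \cite[Examples 3.3 and 3.4]{DR}. We ask whether polynomial oracle complexity nevertheless survives.

It does not, but the complexity is only quasi-polynomial. The reason is the quadratic error in \eqref{eq:wqc}. To justify a cut in a ball of radius $r$, one needs a difference of function values somewhat larger than $\rho r^2$. Producing that difference is a problem of the same type in a ball of radius about $\rho r^2$. This leads to a recursion of doubly logarithmic depth with about $n$ branches at each level. We show that such a recursion is both sufficient and unavoidable.

Lower bounds are also known for convex functions perturbed by a uniformly bounded error \cite{RL}. Those bounds concern value oracles, and the perturbation may destroy all local information. Condition \eqref{eq:wqc} constrains $f$ at every scale, and our lower bound allows the algorithm to see all local information.

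\subsection{Our contributions}

Let $f:\R^n\to\R$, $n\ge2$, be $\rho$-weakly quasi-convex and $G$-Lipschitz, with $f(0)-\inf f\le\Delta$. We seek a point within distance $\delta$ of a point that has a Clarke subgradient of norm at most $\varepsilon$. Assume that $\rho\delta\le\varepsilon$ and $G/\varepsilon\ge n\varepsilon/(\rho\delta)$, and put
\begin{equation}\label{eq:Lambda}
\Lambda=\log_2\frac{\ln(G/\varepsilon)}{\ln\big(n\varepsilon/(\rho\delta)\big)}\ \ge 0 .
\end{equation}
For the usual choice $\delta=\varepsilon/\rho$, this is $\Lambda=\log_2\log_n(G/\varepsilon)$.

\begin{enumerate}
\item A deterministic method solves the problem with at most
\[
\Big(1+\frac{\Delta}{\delta\varepsilon}\Big)\Big(n\ln\frac G\varepsilon\Big)^{C}\,(Cn\ln n)^{\Lambda}
\]
function values, where $C$ is an absolute constant (Theorem \ref{thm:upper}).

\item If $\Lambda\ge2$, $n\ge C\Lambda^6\ln n$ and $\Delta\ge216\,\delta\varepsilon$, then every randomized method with a local oracle needs more than
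\[
\Big(\frac{n}{C\Lambda^6\ln n}\Big)^{\Lambda-2}
\]
calls in the worst case (Theorem \ref{thm:lower}).

\item Hence, for $\delta=\varepsilon/\rho$, $G/\varepsilon=2^n$ and $\rho\Delta/\varepsilon^2=216$, the complexity is $n^{(1+o(1))\log_2n}$. With the same parameters, $O(n^2)$ first-order calls suffice for weakly convex functions and for quasi-convex functions. The complexity stays superpolynomial when the modulus alone is multiplied by $2^{-n^a}$, for any fixed $a\in(0,1)$ (Corollary \ref{cor:sharp}).

\item If in addition $\Lambda\ge3$, the bound in item 2 applies to a single inexact proximal step (Corollary \ref{cor:prox}).
\end{enumerate}

All bounds count oracle calls. We do not estimate arithmetic cost.

\subsection{Notations}

The Euclidean norm is $\|\cdot\|$, and $B(x,r)$ is the \emph{closed} ball. For a ball $B$, the concentric ball of twice the radius is $2B$. We write $L(f,h)=\{x\mid f(x)\le h\}$, and $\partial f$ is the Clarke subdifferential \cite{Clarke}. A convex body is a compact convex set with nonempty interior. The letter $C$ and the symbol $O(\cdot)$ involve only absolute constants. Auxiliary symbols introduced in Sections \ref{sec:upper} and \ref{sec:lower} are local to each construction.

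\subsection{The organization of this paper}

Section \ref{sec:prelim} fixes the oracle model and treats the two classical subclasses. The upper bound is proved in Section \ref{sec:upper} and the lower bound in Section \ref{sec:lower}. Section \ref{sec:cons} combines them, and Section \ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Replacing $f$ by $f(\delta\,\cdot)/(\delta\varepsilon)$ changes $(\rho,G,\Delta,\delta,\varepsilon)$ into $(\rho\delta/\varepsilon,\,G/\varepsilon,\,\Delta/(\delta\varepsilon),\,1,\,1)$ and preserves $\Lambda$. From now on we therefore assume that
\begin{equation}\label{eq:norm}
\delta=\varepsilon=1,\qquad n\ge2,\qquad 0<\rho\le1,\qquad G=(n/\rho)^{2^\Lambda}\ \text{ with }\Lambda\ge0 .
\end{equation}

\begin{definition}
The class $\mathcal F$ consists of the $G$-Lipschitz, $\rho$-weakly quasi-convex functions $f:\R^n\to\R$ with $f(0)-\inf f\le\Delta$. A point $y$ is \emph{$1$-stationary} if $\dist(0,\partial f(y))\le1$. A point $x$ is \emph{nearly stationary} if $B(x,1)$ contains a $1$-stationary point.
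\end{definition}

An algorithm knows $n,\rho,G,\Delta$, queries points adaptively, and returns a point. A \emph{local oracle} gives an answer that depends only on the query point and on the germ of $f$ at that point. Examples are the value oracle and the first-order oracle, which returns $f(x)$ and an element of $\partial f(x)$. The strongest local oracle returns the germ itself.

\begin{lemma}\label{lem:slope}
Let $f$ be Lipschitz, and suppose that $B(x,t)$ contains no $1$-stationary point. Then $B(x,t)$ contains points $z^-$ and $z^+$ with $f(z^-)\le f(x)-t$ and $f(z^+)\ge f(x)+t$.
\end{lemma}

\begin{proof}
Minimize $\pm f+\|\cdot-x\|$ over $B(x,t)$. An interior minimizer would be $1$-stationary, by the sum rule and the identity $\partial(-f)=-\partial f$. So a minimizer $z$ lies on the boundary, and $\pm f(z)+t\le\pm f(x)$.
\end{proof}

\begin{lemma}\label{lem:body}
Let $P\subset\R^n$ be a convex body with centroid $c$.
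\begin{enumerate}
\item[(i)] {\rm\cite{Grunbaum}} A half-space whose boundary passes through $c$ contains at most a fraction $1-1/e$ of the volume of $P$.
\item[(ii)] {\rm\cite[Theorem 4.1]{KLS}} There is an inner product $\langle\cdot,\cdot\rangle_P$, with norm $|\cdot|_P$, such that
\[
\{y\mid |y-c|_P\le1\}\subset P\subset\{y\mid |y-c|_P\le n\}.
\]
\item[(iii)] If $|a|_P=1$ and $P'=\{y\in P\mid\langle a,y-c\rangle_P\le\frac1{4n}\}$, then $\vol P'\le\frac56\vol P$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of (iii)]
The homothety with center $c-a\in P$ and ratio $(1+\frac1{4n})^{-1}$ maps $P'$ into $\{y\in P\mid\langle a,y-c\rangle_P\le0\}$. By (i), $\vol P'\le e^{1/4}(1-1/e)\vol P\le\frac56\vol P$.
\end{proof}

For comparison, we record a standard consequence of the center-of-gravity method.

\begin{proposition}\label{prop:classical}
If $f\in\mathcal F$ is known to be $\rho$-weakly convex, or known to be quasi-convex, then $O((1+\Delta)n\ln G)$ first-order calls suffice to find a nearly stationary point.
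\end{proposition}

\begin{proof}
Suppose that $x_*$ is not nearly stationary. Put $F=f+\frac12\|\cdot-x_*\|^2$ in the first case and $F=f$ in the second. By Lemma \ref{lem:slope} with $t=\frac12$, the set $Z=B(x_*,1)\cap L(F,f(x_*)-\frac14)$ contains a ball of radius $1/(16G)$. At any $x\in B(x_*,1)\setminus Z$, every $\xi\in\partial F(x)$ is nonzero. Since $F$ is quasi-convex, $\langle\xi,y-x\rangle\le0$ for $y\in Z$. By Lemma \ref{lem:body}(i), cutting through centroids therefore reaches $Z$ in $O(n\ln G)$ calls. Start at $x_*=0$, replace $x_*$ by the point found after each success, and return $x_*$ at the first failure.
\end{proof}

\section{A recursive cutting-plane method}\label{sec:upper}

Throughout this section $f\in\mathcal F$. Put
\[
\beta=\frac1{64n^2},\qquad \zeta=\frac\beta n,\qquad \alpha=\frac{\beta}{4n^2},\qquad d=\lceil\Lambda\rceil .
\]
Let $J$ be the least positive integer with $32(J+1)^2G^{27}(1-\zeta^2/4)^J\le1$, and put $A=(J+1)^2$. Since $G\ge n$, we have $J=O(n^6\ln G)$. Define radii, target decreases and errors by
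\[
r_0=\frac{\alpha}{32An},\qquad r_{k+1}=32A\rho r_k^2,\qquad t_k=\frac{r_k}8,\qquad \eta_k=2\rho r_k^2 .
\]
Then $t_{k+1}=2A\eta_k$ and $r_{k+1}/r_k=32A\rho r_k=(\alpha\rho/n)^{2^k}$. For $k\le d$ this ratio is at least $G^{-26}$, because $\alpha\ge n^{-12}$ and $2^d\le2^{\Lambda+1}$. Hence
\begin{equation}\label{eq:scales}
\frac{r_{k+1}}{r_k}\le\alpha,\qquad \frac{t_{d+1}}{t_d}\le\frac\alpha G,\qquad 2Gr_k\Big(1-\frac{\zeta^2}4\Big)^J\le\eta_k\qquad(0\le k\le d).
\end{equation}

\subsection{A Jensen-type inequality and cuts from function values}

The first lemma extends \eqref{eq:wqc} from segments to convex hulls. Its proof uses a step orthogonal to the radius, a device familiar from balancing games \cite{Spencer}.

\begin{lemma}\label{lem:jensen}
If $x_1,\dots,x_m\in B(c,R)$, then $f\le\max_if(x_i)+\frac\rho2R^2$ on $\conv\{x_1,\dots,x_m\}$.
\end{lemma}

\begin{proof}
By Carath\'eodory's theorem we may assume that the hull is a simplex with vertices $x_i$. Fix $\kappa>\rho/2$, and let $x$ maximize $F=f+\kappa\|\cdot-c\|^2$ on it.

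Suppose that $x$ lies in the relative interior of a face of dimension at least two. Choose $u\ne0$ orthogonal to $x-c$ such that $x\pm u$ lie in that face. By \eqref{eq:wqc}, $\max f(x\pm u)\ge f(x)-\frac\rho2\|u\|^2$. Thus $\max F(x\pm u)>F(x)$, a contradiction.

So $x=\lambda x_i+(1-\lambda)x_j$ for some $i,j$ and $\lambda\in[0,1]$. By \eqref{eq:wqc},
\begin{align*}
F(x)-\max_lf(x_l)&\le\kappa\big(\lambda(1-\lambda)\|x_i-x_j\|^2+\|x-c\|^2\big)\\
&=\kappa\big(\lambda\|x_i-c\|^2+(1-\lambda)\|x_j-c\|^2\big)\le\kappa R^2 .
\end{align*}
Since $f\le F$, it remains to let $\kappa\downarrow\rho/2$.
\end{proof}

The next lemma turns a large difference of values into a cut. It adapts the pyramid construction of derivative-free convex optimization \cite{NY,GLS,Protasov}.

\begin{lemma}\label{lem:cut}
Let $k\le d$, let $B$ be a ball of radius $r_k$, and let $P\subset B$ be a convex body with centroid $c$. Suppose that $z\in P$, $|x-c|_P\le2n\beta$ and $f(x)\ge f(z)+A\eta_k$. Then $O(nJ)$ function values suffice to find a convex body $P'$ with
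\[
P\cap L(f,f(z))\subset P'\subset P,\qquad \vol P'\le\tfrac56\vol P .
\]
\end{lemma}

\begin{proof}
Write $\eta=\eta_k$ and omit the subscript $P$ from the inner product and the norm. We have $x\in P$, and $|y-y'|\le2n$ for $y,y'\in P$. Since $B$ contains a unit ball of the norm $|\cdot|$, we also have $\|u\|\le r_k|u|$ for all $u$.

\emph{Step 1: two nearby points with different values.} Evaluate $f$ at $x_j=z+(1-\beta)^j(x-z)$ for $0\le j\le J$. By \eqref{eq:scales} and $\beta\ge\zeta^2/4$, we have $f(x_J)\le f(z)+\eta$. So the sequence $\max\{f(x_j),f(z)\}$ falls by at least $(A-1)\eta=J(J+2)\eta$ in total. Hence there is $j<J$ such that, with $w=x_{j+1}$ and $h=\max\{f(w),f(z)\}$,
\[
f(x_j)\ge h+(J+2)\eta .
\]
Put $R=|x_j-z|\le2n$. Then $|x_j-w|=\beta R\le1$ and $|w-z|=(1-\beta)R$.

\emph{Step 2: an excluded cone.} Start with $v=x_j$. Given $v$, put $D=|v-w|$ and $a=(v-w)/D$. Complete $a$ to an orthonormal basis $a,e_1,\dots,e_{n-1}$, and evaluate $f$ at the points
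\[
p_l^\pm=v+D(-\zeta^2a\pm\zeta e_l),\qquad 1\le l\le n-1 .
\]
They satisfy $0<|p_l^\pm-w|=D\sqrt{1-\zeta^2+\zeta^4}\le D(1-\zeta^2/4)$. If one of them has value at least $f(v)-\eta$, move $v$ to it and repeat. Otherwise stop. All points considered lie in $2B$.

During the first $J$ moves we keep $f(v)\ge h+2\eta$. After $J$ moves, \eqref{eq:scales} would give $f(v)\le f(w)+\eta\le h+\eta$. So the process stops earlier. We claim that the final $v$ and $a$ satisfy
\begin{equation}\label{eq:cone}
\langle a,y-v\rangle\le\beta|y-v|\qquad\text{for all }y\in B\cap L(f,h).
\end{equation}
If not, write $y-v=\xi a+\sum_ly_le_l$. Then $\xi>\zeta\sum_l|y_l|$, so the point $v-(D\zeta^2/\xi)(y-v)$ lies in $\conv\{p_l^\pm\}$. Thus $v$ lies in the convex hull of $y$ and the $p_l^\pm$. All these points have values less than $f(v)-\eta$. This contradicts Lemma \ref{lem:jensen} in $2B$, where the error is $\frac\rho2(2r_k)^2=\eta$.

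\emph{Step 3: the cut passes near the centroid.} We have $|v-w|\le\beta R$ and $|v-z|\le R$. Taking $y=z$ in \eqref{eq:cone} gives
\[
\langle a,z-w\rangle\le2\beta R\le3\beta|z-w| .
\]
Since $w-x$ is a positive multiple of $z-w$, it follows that $\langle a,w-x\rangle\le6n\beta$. For $y\in P\cap L(f,f(z))$ we therefore obtain
\begin{align*}
\langle a,y-c\rangle&=\langle a,y-v\rangle+\langle a,v-w\rangle+\langle a,w-x\rangle+\langle a,x-c\rangle\\
&\le(3+2+6+2)n\beta\le\frac1{4n}.
\end{align*}
Take $P'$ as in Lemma \ref{lem:body}(iii).
\end{proof}

\subsection{The recursion and its cost}

The procedure $\textsc{Descend}(k,x_0)$ searches the ball $B=B(x_0,r_k)$ for a point of value at most $f(x_0)-t_k$. It maintains a convex body $P$ and a record point $z$, initially $P=B$ and $z=x_0$. \emph{It returns $z$ as soon as $f(z)\le f(x_0)-t_k$.} Until then it repeats the following round.

\begin{enumerate}
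\item Let $c$ be the centroid of $P$, and let $e_1,\dots,e_n$ be orthonormal for $\langle\cdot,\cdot\rangle_P$. Choose $p\in P\cap B(x_0,r_k/2)$ and put $x=c+\beta(p-c)$. The \emph{test points} are $x$ and $x\pm\beta e_i$, $1\le i\le n$.
\item Evaluate $f$ at the test points. Replace $z$ by the best of $z$ and the test points.
\item If all test points have values less than $f(z)+A\eta_k$, call the round \emph{flat} and replace $z$ by $\textsc{Descend}(k+1,x)$.
\item Some test point now has value at least $f(z)+A\eta_k$. Apply Lemma \ref{lem:cut} to it and to $z$, and replace $P$ by $P'$.
\end{enumerate}

\begin{lemma}\label{lem:descend}
Suppose that $x_*$ is not nearly stationary, $k\le d$, and $B=B(x_0,r_k)\subset B(x_*,r_0)$. Then $\textsc{Descend}(k,x_0)$ is well defined and returns a point of $B$ after $O(n\ln G)$ rounds. The balls of its subcalls lie in $B$, and it makes no subcall if $k=d$. Throughout the call,
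\begin{equation}\label{eq:inv}
z\in B\cap L(f,f(z))\subset P\subset B ,
\end{equation}
and in every flat round,
\begin{equation}\label{eq:flat}
x+2\alpha(P-P)\subset P\cap L(f,f(x)+t_{k+1}) .
\end{equation}
\end{lemma}

\begin{proof}
We use downward induction on $k$. The ball $2B$ lies in $B(x_*,1)$, so it contains no $1$-stationary point. By Lemma \ref{lem:slope} with $t=3t_k$,
\begin{equation}\label{eq:ball}
B(x_0,r_k/2)\cap L(f,f(x_0)-2t_k)\ \text{ contains a ball of radius }t_k/G .
\end{equation}
Assume that \eqref{eq:inv} holds at the start of a round. Since the call has not returned, $P$ contains the ball in \eqref{eq:ball}. In particular, $p$ exists. The test points are within $|\cdot|_P$-distance $2n\beta$ of $c$, so they lie in $P$.

The convex hull of the test points contains the $|\cdot|_P$-ball of radius $\beta/n=4n\alpha$ about $x$, and hence contains $x+2\alpha(P-P)$. In a flat round, all test values are less than $f(x)+A\eta_k$. So Lemma \ref{lem:jensen} gives \eqref{eq:flat}.

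The left side of \eqref{eq:flat} contains $B(x,4\alpha t_k/G)$. The point $z^+$ of Lemma \ref{lem:slope} then shows that $4\alpha t_k/G\le t_{k+1}$. By \eqref{eq:scales}, this is impossible for $k=d$, so no round at depth $d$ is flat.

Let $k<d$. Since $\|x-x_0\|\le(1-\beta/2)r_k$ and $r_{k+1}\le\alpha r_k$, the ball $B(x,r_{k+1})$ lies in $B$. By induction, a subcall returns a point of $B$ with value at most $f(x)-2A\eta_k$, which is below the old record value. So step 4 applies in both flat and non-flat rounds, and \eqref{eq:inv} is preserved.

Each completed round multiplies $\vol P$ by at most $5/6$. By \eqref{eq:ball}, there are at most $1+6n\ln(8G)$ rounds.
\end{proof}

Lemma \ref{lem:descend} allows $O(n\ln G)$ subcalls per call, which is too many for a sharp bound. The next lemma shows that the factor $\ln G$ is paid only once. The idea is that in a flat round, the level set near $x$ is almost as thick as it is anywhere in $B$. The losses of volume met by different subcalls then telescope.

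\begin{lemma}\label{lem:count}
Suppose that $x_*$ is not nearly stationary, and put $H=n\ln(1/\alpha)$. Then the execution of $\textsc{Descend}(0,x_*)$ involves $O\big((22H)^d\,n\ln G\big)$ calls in total.
\end{lemma}

\begin{proof}
Fix a call of depth $k$ with ball $B=B(x_0,r_k)$. For $k\le l\le d$, define
\begin{gather*}
W_l(h)=\sup\{\vol E\mid E\subset B\cap L(f,h)\text{ compact},\ \diam E\le2r_l\},\\
V_l=\ln\frac{W_l(f(x_0)+t_k)}{W_l(f(x_0)-2t_k)} .
\end{gather*}
The function $W_l$ is nondecreasing, and $W_k(h)=\vol(B\cap L(f,h))$. The numerator is at most the volume of a ball of radius $2r_l$. By \eqref{eq:ball}, the denominator is at least the volume of a ball of radius $t_l/G$. Thus
\begin{equation}\label{eq:Vbound}
0\le V_l\le n\ln(16G).
\end{equation}

Suppose that the call makes $N$ subcalls. Let $h_1,\dots,h_N$ be the values $f(x)$ in its flat rounds, and write $t'=t_{k+1}$. Just before the $j$th subcall we have $f(z)\le h_j<f(z)+t'/2$. Just after it we have $f(z)\le h_j-t'$. Therefore
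\begin{equation}\label{eq:levels}
f(x_0)-t_k<h_j<f(x_0)+t'/2,\qquad h_{j+1}<h_j-t'/2 .
\end{equation}

\emph{Step 1: the number of subcalls.} In the first flat round, \eqref{eq:flat} gives $\alpha^n\vol P\le W_k(f(x_0)+t_k)$. In the last one, \eqref{eq:inv} gives $\vol P\ge W_k(f(x_0)-2t_k)$. At least $N-1$ cuts are made in between, so $(6/5)^{N-1}\le e^{V_k+H}$. Hence
\begin{equation}\label{eq:N}
N\le7(V_k+H).
\end{equation}

\emph{Step 2: comparison with one subcall.} Fix $l$ with $k+1\le l\le d$. Let $W_l^j$ and $V_l^j$ be the corresponding quantities for the $j$th subcall. Its ball lies in $B$, so $W_l^j\le W_l$. We claim that
\begin{equation}\label{eq:transfer}
W_l^j(h_j-2t')\ge\alpha^n\,W_l(h_j-3t').
\end{equation}
Let $x$ and $P$ be those of the $j$th flat round. Take a nonempty compact set $E\subset B\cap L(f,h_j-3t')$ with $\diam E\le2r_l$, and a point $y\in E$. By \eqref{eq:inv}, $y\in P$. Put $x'=x+\frac\alpha{1-\alpha}(x-y)$, so that $x=(1-\alpha)x'+\alpha y$.

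By \eqref{eq:flat}, $x'\in B$ and $f(x')\le h_j+t'$. Lemma \ref{lem:slope} provides $z'\in B(x',4t')\subset2B$ with $f(z')\le h_j-3t'$. Consider
\[
E'=(1-\alpha)z'+\alpha E .
\]
By Lemma \ref{lem:jensen}, $f\le h_j-3t'+\eta_k\le h_j-2t'$ on $E'$. Every point of $E'$ is within distance $4t'+2\alpha r_l\le r_{k+1}$ of $x$. Also $\diam E'\le2r_l$ and $\vol E'=\alpha^n\vol E$. This proves \eqref{eq:transfer}, and hence
\[
V_l^j\le H+\ln\frac{W_l(h_j+t')}{W_l(h_j-3t')} .
\]

\emph{Step 3: summation.} By \eqref{eq:levels} and \eqref{eq:scales}, the intervals $[h_j-3t',h_j+t']$ lie in $[f(x_0)-2t_k,f(x_0)+t_k]$, and those with $j$ in one residue class modulo $8$ are disjoint. Summing over $j$ and using \eqref{eq:N}, we get
\[
\sum_{j=1}^N(V_l^j+H)\le8V_l+2HN\le8V_l+14H(V_k+H).
\]
Let $M_k$ be the maximum over $k\le l\le d$ of the sum of $V_l+H$ over all calls of depth $k$. The last inequality gives $M_{k+1}\le(8+14H)M_k\le22HM_k$. By \eqref{eq:Vbound}, $M_0=O(n\ln G)$. Since there are at most $M_k$ calls of depth $k$, the lemma follows.
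\end{proof}

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:norm}. There is a deterministic algorithm that finds a nearly stationary point of every $f\in\mathcal F$ using at most
\[
(1+\Delta)\,(n\ln G)^C\,(Cn\ln n)^{\Lambda}
\]
function values.
\end{theorem}

\begin{proof}
Apart from its subcall, a round uses $O(nJ)$ values. By Lemmas \ref{lem:descend} and \ref{lem:count}, if $x_*$ is not nearly stationary, then $\textsc{Descend}(0,x_*)$ returns within an explicit budget of $O\big((22H)^dn^3J\ln^2G\big)$ values.

Start with $x_*=0$ and run $\textsc{Descend}(0,x_*)$. If it returns within the budget, replace $x_*$ by its output and repeat. If it exceeds the budget, goes beyond depth $d$, or meets an instruction that cannot be carried out, then $x_*$ is nearly stationary, and we return it.

Each success lowers $f(x_*)$ by at least $t_0$, so there are at most $1+\Delta/t_0$ runs. It remains to note that $1/t_0=O(n^5J^2)$, $H=O(n\ln n)$ and $d\le\Lambda+1$.
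\end{proof}

\section{A matching lower bound}\label{sec:lower}

We attach a random direction to each node of a tree. The level sets of the hard function impose, one after another, conditions of the following form: \emph{the point is aligned with the direction of this node or with that of one of its ancestors}. The ancestors enter through a function that is constant near zero, so their directions stay invisible until all their descendants have been found. Different subtrees reuse the same coordinates, which lets the tree be much larger than the dimension.

Hiding an ancestor makes the level sets nonconvex. At length scale $r$, inequality \eqref{eq:wqc} permits this over a range of values of order $\rho r^2$. We therefore fit all the descendants of a node into such a range.

Sequentially revealed random directions are a standard tool for oracle lower bounds \cite{NY,WS,CDHS}, and the probabilistic argument at the end of this section follows that tradition.

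\subsection{Construction of the hard functions}

Assume that $\Lambda\ge2$, and put
\[
d=\lfloor\Lambda\rfloor-1,\quad \gamma=\frac1{6(d+1)},\quad p=\frac{100}{\gamma^2},\quad q=\Big\lceil\frac{600(d+1)\ln n}{\gamma^2}\Big\rceil,\quad b=\Big\lfloor\frac n{(d+1)pq}\Big\rfloor .
\]
Since $(d+1)pq=O(\Lambda^6\ln n)$, there is an absolute constant $C_0$ such that $n\ge C_0\Lambda^6\ln n$ implies
\begin{equation}\label{eq:b}
b\ge\max\Big\{2,\ \frac{n}{C_0\Lambda^6\ln n}\Big\}.
\end{equation}
We assume this lower bound on $n$ from now on. Define length scales and durations by
\[
r_0=2,\quad \ell_0=54r_0,\qquad r_k=\frac{\rho r_{k-1}^2}{n^2},\quad \ell_k=54nr_k\quad(1\le k\le d).
\]
Then $r_k=(n^2/\rho)(2\rho/n^2)^{2^k}$. Since $162b\le\gamma^2n$ and $d+1\le\Lambda$, we have
\begin{equation}\label{eq:key}
3b\ell_k\le\gamma^2\rho r_{k-1}^2\le\ell_{k-1}\quad(1\le k\le d),\qquad \frac{n^2}{r_d}\le G .
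\end{equation}

\paragraph{The tree and the coordinates.}
Take the complete $b$-ary tree of depth $d$, with root $o$. Write $|v|$ for the depth of a node $v$, and $a\prec v$ if $a$ is a proper ancestor of $v$.

Choose $1+bd$ disjoint blocks of $pq$ coordinates in $\R^n$, and ignore the remaining coordinates. One block has depth $0$ and is used by the root. The other blocks are indexed by pairs $(k,j)$ with $1\le k\le d$ and $1\le j\le b$. Block $(k,j)$ has depth $k$ and is used by every node of depth $k$ that is the $j$th child of its parent. Let $\pi(v)$ be the block used by $v$. For a block $\pi$ of depth $k$, put $y_\pi=x_\pi/r_k$.

Give each node a unit vector $\sigma_v\in\R^{pq}$ with nonnegative entries, and define
\[
\theta_v(x)=\langle\sigma_v,y_{\pi(v)}\rangle,\qquad \Omega=\{y\in\R^{pq}\mid y\ge0,\ \|y\|\le4\}.
\]
Note that $\theta_v\ge-\dist(y_{\pi(v)},\Omega)$. Let
\[
\psi(s)=\begin{cases}2\gamma,&s\le\gamma,\\ 2\gamma+(s-\gamma)^2/(4\gamma),&\gamma\le s\le3\gamma,\\ s,&s\ge3\gamma.\end{cases}
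\]
This function is $C^1$ and satisfies $\psi(s)\ge\max\{s,2\gamma\}$ and $0\le\psi'\le1$. Its derivative is $\frac1{2\gamma}$-Lipschitz.

\paragraph{The schedule.}
Put $T_d=\ell_d$ and $T_k=bT_{k+1}+\ell_{k+1}+\ell_k$ for $k<d$. By \eqref{eq:key}, $T_k\le2\ell_k$. In particular, $T:=T_0\le216$.

We assign to each node $v$ a closed interval $I_v$ of length $T_{|v|}$, starting with $I_o=[0,T]$. If $|v|=k<d$, divide $I_v$ from left to right into the intervals of the $b$ children of $v$, an interval $J_v'$ of length $\ell_{k+1}$, and an interval $J_v$ of length $\ell_k$. If $v$ is a leaf, put $J_v=I_v$.

\paragraph{The constraints.}
Each constraint has the form $g(x)\ge s(t)$. The \emph{threshold} $s:\R\to\R$ is continuous, piecewise linear and nondecreasing. It is strictly increasing on a specified open interval, the \emph{life} of the constraint. Put $c_k=1+6\gamma(d-k)$, so that $1\le c_k<c_k+3\gamma\le2$. There are three types.

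\begin{enumerate}
\item[(A)] For each block $\pi$, we require $-\dist(y_\pi,\Omega)\ge-\omega(t)$, where $\omega(t)=\gamma(2-t/T)$. The life is $\R$.

\item[(B)] For each node $v$ of depth $k$, we require
\[
g_v:=\theta_v+\sum_{a\prec v}\psi(\theta_a)\ \ge\ s_v(t).
\]
The threshold has slope $3/\ell_k$ up to the time $\max J_v$, where it equals $c_k$. For the root it keeps this slope forever, and the life is $(\min J_o,\infty)$. If $v$ has parent $a$, the threshold then rises linearly to $c_k+\gamma$ at the time $\max J_a'$ and is constant afterwards. In this case the life is $(\min J_v,\max J_a')$.

\item[(C)] For each node $v$ of depth $k\ge1$, with parent $a$, we require
\[
\widehat g_v:=\theta_v+g_a\ \ge\ \widehat s_v(t).
\]
The threshold has slope $3/\ell_k$ up to the time $\max J_a'$, where it equals $c_k+2\gamma$. It then rises linearly to $c_k+3\gamma$ at the time $\max J_a$ and is constant afterwards. The life is $(\min J_a',\max J_a)$.
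\end{enumerate}

Thus $\widehat g_v$ is obtained from $g_v$ by no longer hiding the parent, and $\widehat g_v\le g_v$. Let $S_t$ be the set of points that satisfy all constraints at time $t$. These sets decrease as $t$ grows. Define
\begin{equation}\label{eq:hard}
\tau(x)=\max\{t\in\R\mid x\in S_t\},\qquad f(x)=\max\{-\tau(x),-T\}.
\end{equation}

\subsection{Properties of the hard functions}

\begin{lemma}\label{lem:life}
\begin{enumerate}
\item[(i)] If $x$ satisfies the constraints (A) at time $t$, then at time $t$ it strictly satisfies every constraint whose life begins at or after $t$.
\item[(ii)] If $x\in S_t$, then at time $t$ it strictly satisfies every constraint whose life ends at or before $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let the life begin at $t_0\ge t$, and note that $t_0\ge0$. Since $s(t_0)\le2-3$ and $\ell_k\le T$, we have $s(t)\le-1-3(t_0-t)/T$. On the other hand, $g$ has at most two negative terms, so
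\[
g(x)\ge-2\omega(t)\ge-4\gamma-2\gamma(t_0-t)/T>s(t).
\]

(ii) Let $v$ have depth $k$ and parent $a$. If $t\ge\max J_a'$, then $g_v(x)\ge\widehat g_v(x)\ge c_k+2\gamma>s_v(t)$. If $t\ge\max J_a$, then $\widehat g_v(x)\ge-2\gamma+c_{k-1}=c_k+4\gamma>\widehat s_v(t)$.
\end{proof}

By part (i), only the constraints (A) matter for $t\le0$. So every point lies in some $S_t$, and $0\in S_0$. Also $S_t=\varnothing$ for $t>2T$. Hence $\tau$ is well defined, and $f(0)-\inf f\le T\le216$.

Call a constraint \emph{tight} at $x$ if $g(x)=s(\tau(x))$. At least one constraint is tight. By Lemma \ref{lem:life}, $\tau(x)$ belongs to the life of every tight constraint. The other constraints hold strictly near $(x,\tau(x))$. Consequently, for all $x'$ near $x$,
\begin{equation}\label{eq:local}
\tau(x')=\min\{s^{-1}(g(x'))\mid (g,s)\text{ is tight at }x\},
\end{equation}
where each $s$ is inverted on its life.

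\begin{proposition}\label{prop:member}
The function $f$ in \eqref{eq:hard} is $G$-Lipschitz and $\rho$-weakly quasi-convex.
\end{proposition}

\begin{proof}
Both properties are preserved by taking the maximum with a constant, so it suffices to prove them for $-\tau$.

Every $g$ is $(d+1)/r_d$-Lipschitz, and every threshold has slope at least $\gamma/T$ on its life. By \eqref{eq:local} and \eqref{eq:key}, $\tau$ is locally, and hence globally, Lipschitz with constant $1296(d+1)^2/r_d\le n^2/r_d\le G$.

We next show that for each constraint,
\begin{equation}\label{eq:curv}
-g+\tfrac{\rho\mu}4\|\cdot\|^2\ \text{ is convex, where $\mu$ is the least slope of $s$ on its life.}
\end{equation}
For type (A) and for the root, $-g$ itself is convex. Let $|v|=k\ge1$. The ancestors of $v$ use distinct blocks of scale at least $r_{k-1}$, so $-g_v+\|\cdot\|^2/(4\gamma r_{k-1}^2)$ is convex. The second phase of $s_v$ lasts at most $bT_k+\ell_k\le3b\ell_k$. By \eqref{eq:key},
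\[
\mu\ge\frac\gamma{3b\ell_k}\ge\frac1{\gamma\rho r_{k-1}^2},
\]
which proves \eqref{eq:curv} for type (B). For type (C), $\widehat g_v$ differs from $g_a$ by a linear function, and $\mu\ge\gamma/\ell_{k-1}\ge\gamma/(3b\ell_{k-1})$. So the argument for $g_a$ applies.

Now let $e$ be a unit vector and $\ell>0$. Put $\varphi(u)=-\tau(x+ue)$ and $M=\max\{\varphi(0),\varphi(\ell)\}$. Suppose that $0<u<\ell$ and $\varphi(u)>M$, and let $t=-\varphi(u)$. Both $x+ue$ and $x+\ell e$ lie in $S_t$. By \eqref{eq:curv}, for small $h>0$, every constraint tight at $x+ue$ satisfies
\[
g(x+(u+h)e)\ge s(t)-\tfrac{\rho\mu}4h\ell .
\]
By \eqref{eq:local}, $\varphi(u+h)\le\varphi(u)+\frac\rho4h\ell$. The same argument applies in the opposite direction, so $|\varphi'|\le\rho\ell/4$ almost everywhere on $\{u\in(0,\ell)\mid\varphi(u)>M\}$. We integrate from both ends, as in the proof of \cite[Proposition 3.2]{DR}, and obtain
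\[
\varphi(u)\le M+\tfrac\rho4\,\ell\min\{u,\ell-u\}\le M+\tfrac\rho2\,u(\ell-u).
\]
This is \eqref{eq:wqc}.
\end{proof}

\begin{proposition}\label{prop:stat}
Every $1$-stationary point of $f$ lies in $S_T$, and is therefore a global minimizer.
\end{proposition}

\begin{proof}
Let $t=\tau(x)<T$. We construct a direction in which $f$ decreases quickly.

Call a node \emph{current} if it occurs in a constraint whose life contains $t$. If $v\ne o$ is current and has parent $a$, then $t$ lies in the interior of $I_a$. Intervals of equal depth have disjoint interiors, so each block is used by at most one current node. Put $y_\pi^*=4\sigma_v$ if a current node $v$ uses $\pi$, and $y_\pi^*=0$ otherwise. Then $y_\pi^*\in\Omega$.

Define $u\in\R^n$ block by block. The vector $u_\pi$ points in the direction of $y_\pi^*-y_\pi$. It has length $1$ for the root block and length $1/n$ for the others, except that $u_\pi=0$ if $y_\pi=y_\pi^*$. The unused coordinates of $u$ are zero. Then $\|u\|\le\sqrt2$, and moving $x$ along $u$ moves each $y_\pi\ne y_\pi^*$ of depth $k$ towards $y_\pi^*$ with speed $54/\ell_k$.

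We claim that for every tight constraint, $g$ is $C^1$ near $x$ and $\langle\nabla g(x),u\rangle$ is at least twice the largest slope of $s$.

\textbf{Case I: type (A).} Here $\dist(y_\pi,\Omega)=\omega(t)\ge\gamma$, so $g$ is $C^1$ near $x$. Also $\|y_\pi^*-y_\pi\|\le8+\omega(t)$. By convexity of the distance function,
\[
\langle\nabla g(x),u\rangle\ge\frac{54}{\ell_k}\cdot\frac{\omega(t)}{8+\omega(t)}\ge\frac{6\gamma}T,
\]
whereas the threshold has slope $\gamma/T$.

\textbf{Case II: type (B) or (C), for a node $v$ of depth $k$.} Here $t>0$, so $\omega(t)\le2\gamma$ and $\|y_\pi^*-y_\pi\|\le9$ for all $\pi$. Since $g(x)\le2$, each node $a$ occurring in $g$ has $\theta_a(x)\le2+4\gamma\le3$. This node is current, so
\[
\langle\nabla\theta_a,u\rangle\ge\frac{54}{\ell_{|a|}}\cdot\frac{4-3}9=\frac6{\ell_{|a|}} .
\]
Since $\psi'\ge0$, we get $\langle\nabla g(x),u\rangle\ge6/\ell_k$. The second phase of the threshold, if there is one, lasts at least $\ell_k$. So all its slopes are at most $3/\ell_k$, and the claim is proved.

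By \eqref{eq:local} and the continuity of the gradients, the Clarke directional derivative satisfies $f^\circ(x;u)\le-2$. Hence every $\xi\in\partial f(x)$ has $\|\xi\|\ge2/\|u\|>1$.
\end{proof}

\subsection{The information in a query}

List the nodes as $v_1,\dots,v_N$ in the order of the intervals $J_v$. Descendants precede their ancestors, $v_N=o$, and $b^d<N\le n^{d+1}$. Let $f_i$ be given by \eqref{eq:hard} with $\sigma_{v_j}$ replaced by $0$ for all $j>i$. Lemma \ref{lem:life}(i) remains valid after this replacement, so $f_i$ is well defined.

We say that $x$ \emph{hits} $v$ if $\|y_{\pi(v)}\|\le5$ and $\theta_v(x)\ge\gamma$.

\begin{lemma}\label{lem:info}
\begin{enumerate}
\item[(i)] Every nearly stationary point of $f$ hits the root.
\item[(ii)] If $x$ hits none of $v_i,\dots,v_N$, then $\tau(x)<\max J_{v_i}$, and $f=f_i$ near $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) On $S_T$ we have $\theta_o\ge c_0\ge1$ and $\|y_{\pi(o)}\|\le4+\gamma$. Since $r_0=2$, moving $x$ by at most $1$ changes $y_{\pi(o)}$ by at most $\frac12$. Now apply Proposition \ref{prop:stat}.

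(ii) If $x$ violates a constraint (A) at time $0$, then so do all nearby points. There $\tau<0$, and both functions are determined by the constraints (A) alone.

Otherwise $\|y_\pi\|\le5$ for all $\pi$. So there is a neighborhood $U$ of $x$ on which $\theta_{v_j}<\gamma$ for all $j\ge i$. Put $t_*=\max J_{v_i}$. In both constructions, $g_{v_i}<\gamma+2\gamma d<1$ on $U$, and hence $\tau<t_*$ on $U$.

By Lemma \ref{lem:life}(i), it suffices to compare the constraints whose lives begin before $t_*$. Besides (A), these are the constraints (B) of $v_1,\dots,v_i$ and the constraints (C) of their children. A node $v_j$ with $j>i$ occurs in them only through $\psi(\theta_{v_j})$. This term equals $2\gamma$ on $U$ in both constructions.
\end{proof}

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:norm}, $\Lambda\ge2$, $n\ge C_0\Lambda^6\ln n$ and $\Delta\ge216$. Consider a randomized algorithm that makes at most
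\begin{equation}\label{eq:lower}
\Big(\frac n{C_0\Lambda^6\ln n}\Big)^{\Lambda-2}
\end{equation}
calls to a local oracle. Then there is $f\in\mathcal F$, all of whose $1$-stationary points are global minimizers, on which the algorithm returns a nearly stationary point with probability at most $n^{-2}$.
\end{theorem}

\begin{proof}
Regard $\sigma_v$ as a $q\times p$ matrix. In each row, put the entry $q^{-1/2}$ in a uniformly random position and zeros elsewhere, independently for all rows and all nodes. By Propositions \ref{prop:member} and \ref{prop:stat}, the resulting $f$ always has the required properties.

Fix $y$ with $\|y\|\le5$. Then $\langle\sigma_v,y\rangle$ has mean at most $5/\sqrt p=\gamma/2$. It is a sum of $q$ independent terms, and the squared lengths of their ranges add up to at most $100/q$. Hoeffding's inequality \cite{Hoeffding} bounds the probability of an upward deviation $\gamma/2$ by $\exp(-2(\gamma/2)^2q/100)$. So a fixed point $x$ hits a given node with probability at most
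\[
e^{-q\gamma^2/200}\le n^{-3(d+1)} .
\]

By \eqref{eq:b}, the number \eqref{eq:lower} is at most $Q:=b^d<N$. We may assume that the algorithm makes exactly $Q$ queries and that the oracle returns germs. Fix the random seed of the algorithm, and consider the modified run in which the $i$th query is answered by the germ of $f_i$. Let $x_1,\dots,x_Q$ be the queries of this run, and let $x_{Q+1}$ be its output.

The point $x_i$ depends only on $\sigma_{v_1},\dots,\sigma_{v_{i-1}}$. So, except with probability $N^2n^{-3(d+1)}\le n^{-2}$,
\begin{equation}\label{eq:event}
x_i\text{ hits none of }v_i,\dots,v_N\qquad(1\le i\le Q+1).
\end{equation}
On this event, Lemma \ref{lem:info}(ii) and induction on $i$ show that the modified run coincides with the true run on $f$. Its output does not hit the root, so it is not nearly stationary by Lemma \ref{lem:info}(i). Averaging over the seed, and then fixing the vectors $\sigma_v$, completes the proof.
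\end{proof}

\section{Optimization consequences}\label{sec:cons}

We keep the normalization \eqref{eq:norm}. By the \emph{complexity} we mean the least worst-case number of calls needed to find a nearly stationary point of each $f\in\mathcal F$ with probability at least $\frac12$. The next result holds for every local oracle that reveals the function value, whether or not randomization is allowed.

\begin{corollary}\label{cor:sharp}
Let $n\to\infty$, and let $216\le\Delta\le n^{O(1)}$.
\begin{enumerate}
\item[(i)] If $\rho=1$, $\Lambda=\log_2\log_nG\to\infty$ and $\Lambda=n^{o(1)}$, then the complexity is $n^{(1+o(1))\Lambda}$. For $G=2^n$ it is $n^{(1+o(1))\log_2n}$.
\item[(ii)] If $G=2^n$ and $\rho=2^{-n^a}$ for a fixed $a\in(0,1)$, then the complexity is $n^{(1-a+o(1))\log_2n}$.
\end{enumerate}
In particular, the complexity is not bounded by any polynomial in $n$, $\ln G$ and $\Delta$.
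\end{corollary}

\begin{proof}
In (i) we have $\ln G=2^\Lambda\ln n$. In (ii) we have $\Lambda=(1-a+o(1))\log_2n$. In both cases $(1+\Delta)(n\ln G)^C=n^{o(\Lambda)}$ and $\Lambda^6\ln n=n^{o(1)}$. So the bounds in Theorems \ref{thm:upper} and \ref{thm:lower} both equal $n^{(1+o(1))\Lambda}$.
\end{proof}

\begin{remark}
The dimension and the Lipschitz constant must grow together for this phenomenon to appear. Since $2^\Lambda\le\log_2G$, Theorem \ref{thm:upper} gives a bound polynomial in $\ln G$ and $\Delta$ in every fixed dimension. For $\rho=1$, $\Delta=216$ and $G=n^c$ with fixed $c\ge4$, the two theorems give the complexity $n^{\log_2c+O(1)}$ as $n\to\infty$.
\end{remark}

If $f$ is $\rho$-weakly convex and $\rho\le1$, then minimizing $f+\|\cdot\|^2$ is a strongly convex problem. This is the basis of proximal methods for that class. For weakly quasi-convex functions, even a rough solution of this one subproblem is expensive.

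\begin{corollary}\label{cor:prox}
Assume the hypotheses of Theorem \ref{thm:lower} and $\Lambda\ge3$. For every randomized algorithm that makes at most \eqref{eq:lower} calls to a local oracle, there is $f\in\mathcal F$ on which the output $x$ satisfies
\[
f(x)+\|x\|^2\le\min_y\{f(y)+\|y\|^2\}+\tfrac15
\]
with probability at most $n^{-2}$.
\end{corollary}

\begin{proof}
We use the functions and the notation of Section \ref{sec:lower}. Since $d\ge2$, we have $Q+1<N$. On the event \eqref{eq:event}, Lemma \ref{lem:info}(ii) and \eqref{eq:key} give
\[
\tau(x_{Q+1})<\min J_o\le3b\ell_1\le4\gamma^2\le\tfrac1{36}.
\]
So $f(x_{Q+1})>-\frac1{36}$. On the other hand, $0$ does not hit the root, so it is not nearly stationary. Since $f(0)\le0$, Lemma \ref{lem:slope} with $t=\frac12$ shows that the minimum is at most $-\frac14$. Finally, $\frac14-\frac1{36}>\frac15$, and we average as before.
\end{proof}

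\section{Conclusion}\label{sec:concl}

Weak quasi-convexity is computationally different from both of the notions that it unites. For each of them, near-stationarity costs polynomially many oracle calls in the dimension, the logarithm of the Lipschitz constant and the normalized gap. For weakly quasi-convex functions the cost is quasi-polynomial, and in the range of Corollary \ref{cor:sharp} its exponent is determined to leading order. That exponent counts the squarings of the length scale, so it comes directly from the quadratic error term in the definition.

Several questions remain. We have not optimized the polynomial factor in Theorem \ref{thm:upper}, and our lower bound does not address the dependence on $\Delta$. The hard functions are nonsmooth, and the method uses exact centroids. It would be useful to have a smooth version of the lower bound, and an implementation whose arithmetic cost has the same leading exponent.

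\end{document}
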